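# What Omitted Variables Can Explain: Identifying Disparate Impact Without a Sensitivity Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Auditors who find that one group is searched or detained more often than another face a standard reply: the decision maker knew things that the data do not record. Risk-adjusted regression answers it by bounding a linear regression coefficient, given an assumed limit on the error in estimated risk. Here we drop both the linear model and the limit, and study the non-parametric disparity between equally risky individuals when decision rates rise with risk. First, we characterize what omitted variables can explain. Up to boundary cases, two groups' confusion tables are consistent with a single standard if and only if one explicit inequality holds. Second, when the groups' risk distributions are ordered by likelihood ratio, we show that the disparity lies between the gap in error rates and a rescaled gap in outcome rates, and we determine how covariates narrow this interval. Finally, under the same ordering, we treat outcomes that are seen only after a search. We find exactly when the data imply a positive lower bound on the disparity, and give the sharp bound in closed form. For pedestrian stops in New York City, it is about 10 percentage points.

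## 1 Introduction

A gap in decision rates between two groups does not by itself show that either was treated unfairly. If the police search one group more often, it may be because its members more often appear to be armed. The relevant comparison is between people who pose the same risk, given what the officer knew. The analyst, however, does not see everything the officer knew.

Jung et al. (2018) define disparate impact through this comparison. They approximate it by the coefficient on group in a linear regression of decisions on group and risk. They then bound that coefficient, assuming that true and estimated risk differ on average by at most $\epsilon$. Two difficulties remain. The data do not identify $\epsilon$. In addition, the bounds concern the linear approximation, and the authors note that sensitivity is harder to assess for more flexible decision models. The second difficulty is serious: as we show, errors well below their benchmark value of $\epsilon$ can eliminate the non-parametric disparity altogether.

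Other approaches avoid estimating risk. Arnold et al. (2022) compare people with the same eventual outcome, and outcome tests compare the success rates of decisions. Both comparisons can show a gap when equally risky people are treated alike, the problem of infra-marginality (Simoiu et al., 2017). Martin and Marx (2022) and Rambachan (2024) allow arbitrary private information, but test whether decisions follow an optimal threshold rule. Noisy or heterogeneous decision makers can fail such tests without treating the groups differently. Closest to our work, Gaebler and Goel (2024) allow noisy decisions and recover the direction of a disparity, though not its size, under likelihood-ratio conditions on both risks and decision curves.

Here we ask what can be learned about the non-parametric disparity when omitted variables are unlimited. We give three answers.

- If decision rates are only assumed to rise with risk, one inequality is a complete test of whether two confusion tables could come from a single standard (Theorem 1).
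- If risk distributions are also ordered, the disparity has the form of a risk-adjusted regression whose slope lies in an explicit interval (Theorem 2).
- Under the same assumptions, with the selectively observed outcomes that Jung et al. use, four aggregate rates give a lower bound on their estimand that no covariates can improve (Theorem 3).

## 2 Risk-Adjusted Disparities

### 2.1 The estimand

We use the language of police searches. An individual has a group $C\in\{0,1\}$, a search decision $A\in\{0,1\}$, and an outcome $W\in\{0,1\}$ indicating possession of a weapon. The group shares are $p_0,p_1>0$. The officer's information $X$ includes $C$ and the recorded covariates $\tilde X$, and $A\perp W\mid X$. Risk is $R=\Pr(W=1\mid X)$, so that
$$\Pr(W=1\mid R,\tilde X,C,A)=R.\tag{1}$$
Conversely, any law satisfying Eq. (1) arises in this way, with $X=(R,\tilde X,C,A)$.

Let $\mu_c$ be the law of $R$ in group $c$, and let $d_c(r)=\Pr(A=1\mid R=r,C=c)$. A *model* is a joint law satisfying Eq. (1) and overlap, meaning that $\mu_0$ and $\mu_1$ have the same null sets. Define
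$$\theta_c=\int(d_1-d_0)\,d\mu_c,\qquad \theta=p_0\theta_0+p_1\theta_1 .$$
Then $\theta$ is the non-parametric estimand of Jung et al. for two groups.

**Definition.** A model is *monotone* if $d_0$ and $d_1$ are non-decreasing. A monotone model has a *single standard* if $d_0=d_1$. A model is *ordered* if $\lambda=d\mu_1/d\mu_0$ is monotone, in either direction.

Monotone curves arise, for example, when officers apply thresholds that vary at random. Ordering is the condition on risk distributions used by Gaebler and Goel (2024).

Within group $c$, we write
$$\begin{aligned}
x_c&=\Pr(W=1), & T_c&=\Pr(A=1\mid W=1), & h_c&=\Pr(W=1\mid A=1),\\
y_c&=\Pr(A=1), & F_c&=\Pr(A=1\mid W=0), & g_c&=\Pr(W=1\mid A=0),
\end{aligned}$$
and $\kappa_c=\operatorname{Cov}(A,W)$. The analyst's best prediction is $\hat R=\Pr(W=1\mid\tilde X,C,A)$. When we claim that some model reproduces the observed data, we assume that $\hat R$ is bounded away from 0 and 1 wherever outcomes are observed. The bounds themselves do not need this condition.

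### 2.2 A formal illustration of the cost of linearity

Suppose outcomes are seen only after a search, and everyone is assigned the score $\tilde R=\Pr(W=1\mid\tilde X,C,A=1)>0$. Let $\tilde d_c(r)$ be the search rate in group $c$ at score $r$. Suppose the score distributions overlap, $0<\tilde d_0\le\tilde d_1<1$, and $\tilde d_1$ is non-decreasing.

Fix a non-decreasing $d$ with $\tilde d_1<d\le1$. Among members of group $c$ with score $r$, choose unsearched individuals who make up a fraction $1-\tilde d_c(r)/d(r)$ of the total, and give them true risk $R=0$. Give everyone else $R=\tilde R$. The observed data do not change. Both groups, however, are now searched at rate $0$ when $R=0$ and at rate $d(R)$ otherwise, so $\theta=0$. As $d\downarrow\tilde d_1$,
$$\mathbb E|R-\tilde R|\;\longrightarrow\;p_0\,\mathbb E\left[\tilde R\left(1-\frac{\tilde d_0(\tilde R)}{\tilde d_1(\tilde R)}\right)\,\middle|\,C=0\right].\tag{2}$$
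This error is small whenever the reference group is small, however large the apparent disparity.

## 3 A Complete Test of a Single Standard

We first suppose that the joint law of decisions and outcomes is known in each group, perhaps from random audits or quasi-random assignment of decision makers. Define the confusion tables
$$P_{aw}=\Pr(A=a,W=w\mid C=1),\qquad Q_{aw}=\Pr(A=a,W=w\mid C=0).$$
Then $\det P=\kappa_1$ and $\det Q=\kappa_0$. Both are non-negative in every monotone model.

Draw one person from each group, and consider the cases in which exactly one is searched and exactly one is armed. Their probabilities are
$$k_1=P_{11}Q_{00},\quad k_2=P_{00}Q_{11},\qquad e_1=P_{10}Q_{01},\quad e_2=P_{01}Q_{10}.$$
The armed person is searched in the first two cases, and the unarmed person in the last two. Set
$$B=k_1+k_2-e_1-e_2,\qquad M=\max(k_1,k_2)-\min(e_1,e_2),\qquad \Phi=BM-\det P\cdot\det Q .$$

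**Theorem 1.** *Suppose $P$ and $Q$ have positive entries and positive determinants.*

1. *If $\Phi<0$, no single-standard model generates $P$ and $Q$.*
2. *If $\Phi>0$, some single-standard model generates $P$ and $Q$, with $R$ taking at most four values.*
3. *If $\max(F_0,F_1)<\min(T_0,T_1)$, then, whatever the covariates, some single-standard model reproduces the entire law of $(\tilde X,C,A,W)$.*

The hypothesis being tested involves two unknown distributions and an unknown curve, and it is not convex. To handle it, we view each table as a mixture of independent tables indexed by the points $(r,d(r))$ of the curve. We classify the faces of the resulting cone when the curve is a staircase, and use them to remove corners one at a time without changing either table. The process stops at four corners, where the condition can be computed. The details are in Appendix B.

Theorem 1 marks the exact reach of infra-marginality for confusion tables. For example, suppose group 1 has $(x,F,T)=(0.25,0.6,0.9)$ and group 0 has $(0.5,0.1,0.4)$. Decisions are informative within each group, and $B>0$. Nevertheless $\Phi<0$, so no omitted variable can reconcile these data with a single standard.

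The theorem also shows how extreme such data must be. By Lemma B.1, rejection requires that, for some labeling of the groups, $F_1>T_0$ and $g_0>h_1$. In particular, unarmed members of one group must be searched more often than armed members of the other. By comparison, a common threshold rule is refuted as soon as $g_0>h_1$ (cf. Martin and Marx, 2022). Detecting more moderate disparities therefore requires a further assumption, and part 3 shows that covariates cannot substitute for one.

## 4 Bounds on Disparate Impact

We now add the assumption that the model is ordered.

### 4.1 When outcomes are observed

Fix a group and drop its subscript. For any $u\in[0,F]$ and $v\in[T,1]$, put
$$\ell=x-\frac{\kappa}{v-y},\qquad m=x+\frac{\kappa}{y-u},\qquad \tau=\frac{y-u}{v-u}.\tag{3}$$
Consider a population in which a share $1-\tau$ has risk $\ell$ and search rate $u$, and a share $\tau$ has risk $m$ and search rate $v$. It has the same $x$, $y$, and $\kappa$ as the group, and hence the same table. As $v$ runs from $T$ to $1$, $\ell$ runs from $0$ to $g$. As $u$ runs from $0$ to $F$, $m$ runs from $h$ to $1$.

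Covariates limit which of these two-part descriptions are possible. Let
$$\hat\pi_a(t)=\mathbb E\big[(\hat R-t)_+\mathbf 1(A=a)\big]$$
within the group. We call $(u,v,t)$ *admissible* if $\ell<t<m$ and
$$v\,\tau(m-t)\ge\hat\pi_1(t),\qquad (1-v)\,\tau(m-t)\ge\hat\pi_0(t).\tag{4}$$
Define
$$\underline\beta=T-F,\qquad \overline\beta=\sup_{(u,v,t)\text{ admissible}}\frac{(y-u)(v-y)}{\kappa}\;\le\;\frac{y(1-y)}{\kappa}=\frac1{h-g}.$$
The supremum is over three scalars, whatever the dimension of $\tilde X$.

**Theorem 2.** *Suppose both tables have positive entries and positive determinants.*

1. *In every monotone, ordered model, and for each $c$,*
$$\theta_{1-c}=(y_1-y_0)-\beta_c\,(x_1-x_0)\quad\text{for some }\beta_c\in[\underline\beta_c,\overline\beta_c].$$
2. *One such model reproduces the entire law of $(\tilde X,C,A,W)$ and has $\beta_c=\underline\beta_c$ for both $c$.*
3. *Suppose $g_c<x_{1-c}<h_c$. Every $\beta\in[\underline\beta_c,\overline\beta_c)$ is attained by such a model that reproduces the law of $(\tilde X,A,W)$ in group $c$ and the rates $x_{1-c}$ and $y_{1-c}$. Given $\beta$, the model can reproduce the other group's entire law too, provided that its table and its functions $\hat\pi_a$ are close enough to those of group $c$.*

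The proof is in Appendix C. Substituting $\beta_0=T_0-F_0$ and $\beta_0=1/(h_0-g_0)$ gives a simple consequence.

**Corollary.** *In every monotone, ordered model with such tables, $\theta_1$ lies between*
$$x_1(T_1-T_0)+(1-x_1)(F_1-F_0)\qquad\text{and}\qquad\frac{y_1(h_0-h_1)+(1-y_1)(g_0-g_1)}{h_0-g_0}.$$

The first quantity is an average gap in error rates, of the kind measured by Arnold et al. (2022). The second is a rescaled gap in outcome rates. These two criteria are known to conflict when base rates differ (Chouldechova, 2017). Here they bracket the *ex ante* disparity. When group 1 has the lower base rate, the error-rate gap is the lower bound. When it has the higher base rate, the error-rate gap is the upper bound.

The corollary is a non-parametric analogue of the direct and reverse regression bounds (Frisch, 1934; Goldberger, 1984). The inequality $\beta_c\ge\underline\beta_c$ is an instance of bias attenuation by a proxy confounder (Ogburn and VanderWeele, 2013; Zhang and Lee, 2024). The inequality $\beta_c\le1/(h_c-g_c)$ is related to conditional association in item response theory (Holland and Rosenbaum, 1986; Ellis, 2014). To our knowledge, the endpoint $\overline\beta_c$ and its sharpness are new.

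### 4.2 When outcomes are observed only after a search

We return to the setting of Jung et al., in which the analyst sees only $(\tilde X,C,A,A\cdot W)$. The search rates $y_c$ and hit rates $h_c$ are known, and we assume they lie in $(0,1)$. Base rates are not known, and neither is the direction of the ordering.

**Theorem 3.** *Let $\rho=\max(y_0,\,h_1/h_0)$. Consider all monotone, ordered models that reproduce a given law of $(\tilde X,C,A,A\cdot W)$. If $y_1>\rho$, then*
$$\inf\theta_1=y_1-\rho,\qquad \inf\theta_0=\frac{y_0}{\rho}(y_1-\rho),\qquad \inf\theta=\Big(p_1+p_0\frac{y_0}{\rho}\Big)(y_1-\rho).$$
*If $y_1\le\rho$, then $\inf\theta\le0$.*

The idea is as follows. If group 1 is the less risky group, adjusting for risk can only enlarge the raw gap. If it is the riskier group, its hit rate limits how many of its members could have qualified for a search under group 0's standard. The proof is in Appendix D.

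The infima do not depend on the covariates. Moreover, if $h_1/h_0\le y_0<y_1$, omitted variables can explain none of the raw gap.

Gaebler and Goel (2024) infer discrimination whenever $y_1>y_0$ and $h_1<h_0$, using an additional likelihood-ratio condition that prevents the two curves from crossing. Theorem 3 allows crossing curves and gives a magnitude. It also shows that their additional condition cannot simply be dropped, since the models in Appendix D have $\theta<0$ when $y_0<y_1<h_1/h_0<1$.

## 5 An Application to Policing

We illustrate these results with published summaries of New York City pedestrian stops, treated as population values. We have not reanalyzed the individual records. Group 0 consists of white pedestrians, roughly one-tenth of those stopped, and group 1 of Black and Hispanic pedestrians.

Jung et al. find that their linear coefficients exceed 7.5 percentage points when risk is mismeasured by $\epsilon=0.7$ points. They report an average estimated risk of 2.7% for white pedestrians, and fitted frisk curves that are higher for minority pedestrians at every risk level. If the curves satisfy the conditions of Section 2.2, Eq. (2) shows that an average error of at most about $0.1\times2.7=0.27$ points yields $\theta=0$. If $\tilde d_0/\tilde d_1$ is near $3/4$, as the overall frisk rates suggest, about $0.07$ points suffice. Their bound holds for the regression coefficient, but it does not carry over to $\theta$.

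Ordering rules out this explanation. For 2011, the New York Civil Liberties Union (2012) reports frisk rates of $y_1=57.5\%$ and $y_0=44.2\%$, and hit rates of $h_1=1.8\%$ and $h_0=3.8\%$. Thus $\rho\approx0.474$, and Theorem 3 gives a lower bound on $\theta$ of about 10 percentage points, against a raw gap of 13.3. Rounding in the hit rates moves this bound by up to two points. Their substantive conclusion thus holds for all monotone curves and any amount of private information, provided that risk is ordered.

## 6 Discussion

Our results separate what the data say about disparate impact from what assumptions add. Under monotonicity alone, Theorem 1 describes which confusion tables can be explained by omitted variables, and a great many can. Ordering changes this, giving informative bounds with no sensitivity parameter and no functional form.

There are several limitations. First, ordering concerns true risk and cannot be verified. Gaebler and Goel (2024) find that it holds approximately for estimated risk in four domains, but it may fail if decision makers are much better informed about one group. Second, the endpoint $\overline\beta_c$ is sharp only in the sense stated in Theorem 2. Using both groups' records jointly may narrow the interval, particularly for the pooled estimand $\theta$. Third, Theorem 1 concerns two groups, and covariates may add power when its part 3 does not apply. Finally, as in all risk-adjusted analyses, we assume that $W$ captures the legitimate goal of the decision.

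## Appendix A. Constructing Models

We repeatedly use Chebyshev's association inequality: two non-decreasing functions of one random variable have non-negative covariance. Equivalently, reweighting a distribution by a non-decreasing function weakly raises the mean of any non-decreasing function.

Given candidates $(\mu_c,d_c)$, fix a group and put
$$\pi_1(t)=\int(r-t)_+\,d(r)\,d\mu,\qquad \pi_0(t)=\int(r-t)_+\,(1-d(r))\,d\mu.$$

**Lemma A.1.** *The candidates arise from a law satisfying Eq. (1) that reproduces the observed data if and only if, in each group, they give the observed table and $\pi_a\ge\hat\pi_a$ on $[0,1]$ for $a=0,1$. If only $A\cdot W$ is observed, it suffices to match $y$ and $h$ and to have $\pi_1\ge\hat\pi_1$.*

*Proof.* Necessity is Jensen's inequality, since $\mathbb E[R\mid\tilde X,C,A]=\hat R$.

For sufficiency we use Strassen's theorem (Strassen, 1965). If two laws on $[0,1]$ have equal means, and the second gives at least as large a mean to $(r-t)_+$ for every $t$, then a mean-preserving kernel carries the first to the second. On each stratum $(C,A)=(c,a)$, draw $R$ from this kernel at $\hat R$, and then draw $W\sim\mathrm{Bern}(R)$. On a stratum with unobserved outcomes, draw $R$ from its required law independently of $\tilde X$. ∎

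The function $\hat\pi_a$ is convex, and $\pi_a$ is affine on any interval without mass. Once the observed rates match, this gives two shortcuts. If $\mu$ has finite support, the inequalities need only be checked at its support points in $(0,1)$. If $\hat R\in[\eta,1-\eta]$ and $\mu$ has no mass in $(\eta,1-\eta)$, they hold automatically.

## Appendix B. Proof of Theorem 1

In this appendix, a table is any non-negative $2\times2$ matrix. Rescaling either table does not affect the sign of $\Phi$. Let $n(r,d)$ be the table of independent $W\sim\mathrm{Bern}(r)$ and $A\sim\mathrm{Bern}(d)$. By Eq. (1), the table of group $c$ is $\int n(r,d_c(r))\,d\mu_c$. The form $B$ is symmetric and bilinear, with
$$B\big(n(r,d),n(r',d')\big)=(r-r')(d-d'),\qquad B(P,P)=2\det P.\tag{5}$$

A *staircase* $\Gamma$ is a path from $(0,0)$ to $(1,1)$ made of finitely many rightward and upward segments. Its turning points alternate between *upper corners* (up, then right) and *lower corners* (right, then up). Let $K(\Gamma)$ be the cone generated by $\{n(z):z\in\Gamma\}$. Since $n$ is affine along segments, the corners and the two endpoints generate $K(\Gamma)$. By Eq. (5), $B$, $\det P$, and $\det Q$ are non-negative for $P,Q\in K(\Gamma)$.

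Let $\mathcal S_N$ be the set of pairs that lie in a common $K(\Gamma)$, where $\Gamma$ has at most $N$ corners. This set is closed, by compactness of the vertices and weights.

Three symmetries preserve both $\Phi$ and $\mathcal S_N$:

- *Swapping* $P$ and $Q$ exchanges $k_1$ with $k_2$ and $e_1$ with $e_2$.
- *Transposing* both tables exchanges $r$ with $d$, upper with lower corners, and $e_1$ with $e_2$. It fixes $k_1$ and $k_2$.
- *Relabeling* $0\leftrightarrow1$ in both $A$ and $W$ exchanges the two endpoints.

### B.1 Staircases with four corners

**Lemma B.1.** *If $\det P,\det Q\ge0$ and $\max(k_1,k_2)\ge\max(e_1,e_2)$, then $\Phi\ge0$.*

*Proof.* By symmetry, take $k_1\ge k_2$ and $e_1\ge e_2$. The case $k_1=0$ is trivial. The determinant conditions give $k_1k_2\ge e_1e_2$, and the AM–GM inequality gives $\det P\det Q\le(\sqrt{k_1k_2}-\sqrt{e_1e_2})^2$. Hence $\Phi\ge f(k_2)$, where
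$$f(z)=(k_1+z-e_1-e_2)(k_1-e_2)-(\sqrt{k_1z}-\sqrt{e_1e_2})^2 .$$
For $0<z\le k_1$ we have $f'(z)=\sqrt{k_1e_1e_2/z}-e_2\ge0$. Therefore
$$f(k_2)\ge f(e_1e_2/k_1)=(k_1-e_1)(k_1-e_2)^2/k_1\ge0.\qquad∎$$

**Lemma B.2.** *If $P$ and $Q$ have positive entries and determinants, and $\Phi\ge0$, then $(P,Q)\in\mathcal S_4$.*

*Proof.* Normalize the tables, and take $k_1\ge k_2$ and $e_1\ge e_2$. The differences $k_1-e_1$, $k_2-e_2$, and $k_2-e_1$ have the signs of $h_1-g_0$, $h_0-g_1$, and $T_0-F_1$, respectively. We decompose each table into two points $(\ell,u)$ and $(m,v)$ by Eq. (3).

*Case 1: $k_1\ge e_1$ and $k_2\ge e_2$.* Then $\max_c g_c\le\min_c h_c$. Take $(u,v)=(0,1)$ for both tables. The points $(g_c,0)$ and $(h_c,1)$ lie on a staircase with two corners.

*Case 2: $k_1\ge e_1$ and $k_2<e_2$.* Then $h_0<g_1$ and $T_0<F_1$. Take $(u,v)=(0,T_0)$ for $Q$ and $(F_1,1)$ for $P$. The points $(0,0)$, $(h_0,T_0)$, $(g_1,F_1)$, $(1,1)$ lie on a staircase with three corners.

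*Case 3: $k_1<e_1$.* Then $F_0<T_0<F_1<T_1$. Take $(u,v)=(F_0,T_1)$ for both tables. Now $P$ uses the points $(0,u)$ and $(m_1,v)$, and $Q$ uses $(\ell_0,u)$ and $(1,v)$, where
$$\frac{m_1}{1-m_1}=\frac{x_1(T_1-F_0)}{(1-x_1)(F_1-F_0)},\qquad\frac{\ell_0}{1-\ell_0}=\frac{x_0(T_1-T_0)}{(1-x_0)(T_1-F_0)}.$$
Put $\alpha=x_1(1-x_0)$ and $\gamma=x_0(1-x_1)$. Then
$$M=k_1-e_2=\alpha(T_1-F_0),\qquad k_2-e_1=\gamma(T_0-F_1),\qquad \det P\det Q=\alpha\gamma(T_1-F_1)(T_0-F_0).$$
Expanding gives
$$\Phi=\alpha\big[\alpha(T_1-F_0)^2-\gamma(T_1-T_0)(F_1-F_0)\big].$$
So $m_1-\ell_0$ has the sign of $\Phi$, and the four points lie on a staircase with four corners. ∎

**Lemma B.3.** *$\Phi\ge0$ on $\mathcal S_4$.*

*Proof.* Transposing if necessary, the staircase has vertices $(0,u)$, $(t,u)$, $(t,v)$, $(1,v)$ between its endpoints, where $u\le v$ and some vertices may coincide.

First suppose that $P$ and $Q$ use only these four points. By Lemma B.1 and swapping, we may assume $e_1>\max(k_1,k_2)$. Form $P'$ and $Q'$ with the same weights, replacing $u$ by $0$ and $v$ by $1$. These tables come from a threshold rule, so $k_1'\ge e_1'$ and $k_2'\ge e_2'$. Also $P=GP'$ and $Q=GQ'$, where
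$$G=\begin{pmatrix}1-u&1-v\\u&v\end{pmatrix}.$$
Each of $k_1-e_2$, $k_2-e_1$, $\det P$, and $\det Q$ is the determinant of a pair of columns, and so is $v-u$ times its primed version. Since $k_2<e_1$, we obtain $k_1'\ge e_1'>k_2'\ge e_2'$. Lemma B.1 then gives $B'(k_1'-e_2')\ge\det P'\det Q'$. Multiplying by $(v-u)^2$,
$$BM\ge B(k_1-e_2)\ge\det P\det Q.$$

It remains to show that adding mass at an endpoint preserves $\Phi\ge0$. By symmetry, it suffices to increase $P_{11}$. This fixes $e_1$, $e_2$, and $k_2$, and weakly increases $k_1$ and $M$. Once $\max k_i\ge\max e_i$, Lemma B.1 applies. Until then, since $B\ge0$, the right derivative of $\Phi$ is at least
$$Q_{00}(k_2-\min e_i)-P_{00}\det Q=P_{00}Q_{01}Q_{10}-Q_{00}\min e_i .$$
This is non-negative, because $\det P\ge0$ gives
$$Q_{00}e_1e_2\le k_1P_{00}Q_{01}Q_{10}\le(\max e_i)\,P_{00}Q_{01}Q_{10}.\qquad∎$$

### B.2 Removing corners

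**Lemma B.4.** *Every table on the boundary of $K(\Gamma)$ is generated by the endpoints and a set of corners that are either all of one kind or among three consecutive corners.*

*Proof.* Take a non-zero linear functional that is non-negative on $K(\Gamma)$ and vanishes at the table. Its composition with $n$ is a non-zero bi-affine function $\phi$, with $\phi\ge0$ on $\Gamma$. The table uses only zeros of $\phi$.

Suppose $\phi$ vanishes at an upper corner $(r_0,d_0)$ and a lower corner $(r_1,d_1)$. Non-negativity on the segments meeting at the first gives
$$\phi=\alpha(r-r_0)-\beta(d-d_0)+\gamma(r-r_0)(d-d_0),\qquad\alpha,\beta\ge0.$$
Non-negativity on the segments meeting at the second gives
$$\gamma(d_1-d_0)\le-\alpha\le0\le\beta\le\gamma(r_1-r_0).$$
Here $\gamma\ne0$, since otherwise $\phi=0$. So $(r_1-r_0)(d_1-d_0)\le0$. On a staircase, this means that the two corners share a coordinate and are adjacent. Thus every upper corner at which $\phi$ vanishes is adjacent to every lower corner at which it vanishes, which proves the claim. ∎

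**Lemma B.5.** *$\mathcal S_N=\mathcal S_{N-1}$ for every $N\ge5$.*

*Proof.* Let $P,Q\in K(\Gamma)$, where $\Gamma$ has $N$ corners. A plane through the origin containing $P$ and $Q$ meets $K(\Gamma)$ in a cone generated by at most two boundary tables. Any cone containing those tables contains $P$ and $Q$. We may therefore assume that $P$ and $Q$ lie on the boundary. We may also discard their endpoint masses, as the endpoints belong to every staircase. Let $I$ and $J$ be their sets of corners from Lemma B.4.

*Case 1: some corner is in neither $I$ nor $J$.* Replace its two segments by the other two sides of the rectangle they span. The new staircase passes through all the other vertices and has fewer corners.

In the remaining cases, $I\cup J$ contains every corner.

*Case 2: each of $I$ and $J$ lies among three consecutive corners.* Swapping if necessary, $J$ lies among the first three corners and $I$ among the last three. By closedness, we may assume all six weights are positive, so that both tables have positive entries and determinants. Since $N\ge5$, every point $(r,d)$ used by $P$ dominates every point $(r',d')$ used by $Q$. For such a pair of points,
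$$k_1-e_1=d(1-d')(r-r')\ge0,\qquad k_1-e_2=r(1-r')(d-d')\ge0.$$
By bilinearity, the same signs hold for $(P,Q)$. Lemmas B.1 and B.2 give $(P,Q)\in\mathcal S_4$.

*Case 3: one of the sets contains only one kind of corner.* By symmetry, $J$ contains only lower corners, so $I$ contains every upper corner. If $I$ also contains a lower corner, then it consists of three consecutive corners, which forces $N=5$ and the first corner to be lower. If not, we can make the first corner lower by swapping and transposing together.

In either event, the first five corners are $q_1,o_1,q_2,o_2,q_3$, with the $q$'s lower and the $o$'s upper. The parts of $P$ and $Q$ that they carry are
$$\bar P=a_1n(o_1)+a_2n(q_2)+a_3n(o_2),\qquad\bar Q=b_1n(q_1)+b_2n(q_2)+b_3n(q_3).$$
Let $z$ be the next vertex of $\Gamma$. It suffices to generate $\bar P$ and $\bar Q$ by a path from $(0,0)$ to $z$ with at most four corners. Rescaling the axes acts linearly and invertibly on the tables $n(r,d)$, so we may take $z=(1,1)$. By closedness, we may take all weights positive. By Lemma B.2, we need only show that $\Phi(\bar P,\bar Q)\ge0$.

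Multiplying a row or column of both tables by a positive constant preserves the sign of $\Phi$. After doing so, and absorbing constants into the weights, the five generators, with entries in the order $00,01,10,11$, are
$$(1,s,0,0),\quad(1,s,1,s),\quad(1,1,1,1),\quad(s',s',1,1),\quad(0,s',0,1),$$
where $s,s'\in(0,1)$. Put $i=1-s$ and $j=1-s'$. Direct calculation gives
$$\det\bar P=a_1a_3ij,\qquad\det\bar Q=b_1b_3+b_1b_2i+b_2b_3j,\qquad B\ge a_3b_1i+a_1b_3j,$$
$$M\ge k_2-e_2\ge a_1(b_3+b_2i),\qquad M\ge k_1-e_2\ge a_3(b_1+b_2j).$$
Pair the first term in the bound on $B$ with the first bound on $M$, and the second with the second. Since $i,j\le1$,
$$BM\ge a_1a_3\big[b_1b_3(i+j)+b_1b_2i^2+b_2b_3j^2\big]\ge\det\bar P\det\bar Q.\qquad∎$$

### B.3 Completing the proof

*Part 1.* A non-decreasing curve is a uniform limit of non-decreasing step functions, whose graphs lie on staircases. By Lemma B.5 and closedness, every single-standard pair is in $\mathcal S_4$. Lemma B.3 gives $\Phi\ge0$.

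*Part 3.* Choose $\delta$ with $\max_cF_c<\delta<\min_cT_c$. The tables
$$n(0,0),\quad n(\eta,\delta),\quad n(1-\eta,\delta),\quad n(1,1)$$
form a basis when $\eta=0$, and $P$ and $Q$ have positive coordinates in it. The same holds for small $\eta>0$. This gives a common monotone curve and overlap, and Lemma A.1 supplies the model.

*Part 2.* For small $s>0$, the tables $P'=P-sQ$ and $Q'=Q-sP$ satisfy the same strict hypotheses. Each difference $k_i-e_i$ changes by $-s(\det P+\det Q)+O(s^2)$, so we may assume that both are non-zero. Since $P$ and $Q$ are combinations of $P'$ and $Q'$ with positive coefficients, a common curve for $P'$ and $Q'$ gives one for $P$ and $Q$ with overlap.

Apply the construction of Lemma B.2 to $P'$ and $Q'$. We must check that its points lie on the graph of a function, even if the tables were transposed.

- In Case 1, $\max_c g_c<\min_c h_c$, and the points lie on a threshold function. If the tables were transposed, this inequality is the hypothesis of part 3, and we use that construction instead.
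- In Case 2, the points increase strictly in both coordinates.
- In Case 3, $0<\ell_0<m_1<1$. Slightly decreasing $u$ for $P'$ and increasing $v$ for $Q'$ makes the points increase strictly in both coordinates. ∎

## Appendix C. Proof of Theorem 2

We work within group $c$ and drop its subscript. The following calculation is used twice.

**Lemma C.1.** *Let $t\in(0,1)$. Suppose non-negative numbers $\pi_a^\pm$ satisfy*
$$\pi_a^+-\pi_a^-=\mathbb E[(W-t)\mathbf 1(A=a)],\qquad a=0,1,$$
*and that $\pi^\pm=\pi_0^\pm+\pi_1^\pm$ are positive. Put $u=\pi_1^-/\pi^-$ and $v=\pi_1^+/\pi^+$. If $u\le F$, $v\ge T$, and $\pi_a^+\ge\hat\pi_a(t)$ for both $a$, then $(u,v,t)$ is admissible, and the left sides of Eq. (4) are $\pi_1^+$ and $\pi_0^+$.*

*Proof.* By Eq. (3),
$$(v-u)\pi^+=\mathbb E[(A-u)(W-t)]=(y-u)(m-t),$$
$$(v-u)\pi^-=\mathbb E[(A-v)(W-t)]=(v-y)(t-\ell).$$
Hence $\ell<t<m$ and $\pi^+=\tau(m-t)$. ∎

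*Part 1.* We first show that, whenever $U$ is the indicator of an upper interval of risk,
$$\underline\beta\operatorname{Cov}(R,U)\le\operatorname{Cov}(A,U)\le\overline\beta\operatorname{Cov}(R,U).\tag{6}$$
By taking limits, it suffices to consider $U=\mathbf 1(R>t)$, where both $R<t$ and $R>t$ have positive probability.

By Eq. (1), $\mathbb E[A\mid R,W]=d(R)$. Chebyshev's inequality then gives $\operatorname{Cov}(A,U\mid W)\ge0$. Since $\mathbb E[A\mid W]=F+\underline\beta W$ and $\operatorname{Cov}(W,U)=\operatorname{Cov}(R,U)$, the law of total covariance gives the left inequality.

For the right inequality, take
$$\pi_a^+=\mathbb E[(R-t)_+\mathbf 1(A=a)],\qquad\pi_a^-=\mathbb E[(t-R)_+\mathbf 1(A=a)].$$
Then $v$ and $u$ are the means of $d(R)$ under the weights $(R-t)_+$ and $(t-R)_+$. Likewise, $T$ and $F$ are its means under the weights $R$ and $1-R$. The ratio $(r-t)_+/r$ is non-decreasing and $(t-r)_+/(1-r)$ is non-increasing, so $v\ge T$ and $u\le F$. By Lemmas A.1 and C.1, $(u,v,t)$ is admissible.

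Chebyshev's inequality also gives $\mathbb E[A\mid U=1]\le v$ and $\mathbb E[A\mid U=0]\ge u$. Writing $\omega=\mathbb EU$ and $\sigma=\operatorname{Cov}(A,U)$, these become
$$\sigma\le\omega(v-y),\qquad\sigma\le(1-\omega)(y-u).$$
Further, $\kappa=\mathbb E[(A-y)(R-t)]=\pi^+(v-y)+\pi^-(y-u)$. Therefore
$$\operatorname{Cov}(R,U)=(1-\omega)\pi^++\omega\pi^-\ge\sigma\left[\frac{\pi^+}{y-u}+\frac{\pi^-}{v-y}\right]=\frac{\sigma\kappa}{(y-u)(v-y)}\ge\frac{\sigma}{\overline\beta}.$$
This proves Eq. (6).

Now let $L=d\mu_{1-c}/d\mu_c$ and write $L=\int_0^\infty\mathbf 1(L>s)\,ds$. By ordering, these level sets are either all upper intervals or all complements of upper intervals. Integrating Eq. (6), we obtain $\operatorname{Cov}(A,L(R))=\beta_c\operatorname{Cov}(R,L(R))$ for some $\beta_c\in[\underline\beta_c,\overline\beta_c]$. That is,
$$\int d_c\,d\mu_{1-c}-y_c=\beta_c(x_{1-c}-x_c).$$
The claim follows, since $\theta_1=y_1-\int d_0\,d\mu_1$ and $\theta_0=\int d_1\,d\mu_0-y_0$.

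*Part 2.* Take $R=W$. Then $d_c(0)=F_c<T_c=d_c(1)$, and any two laws on $\{0,1\}$ are ordered.

*Part 3.* Choose an admissible triple whose objective exceeds $\beta$. Let $\pi_1^+$ and $\pi_0^+$ be the left sides of Eq. (4), and put
$$\pi_1^-=u(1-\tau)(t-\ell),\qquad\pi_0^-=(1-u)(1-\tau)(t-\ell).$$
These satisfy the hypotheses of Lemma C.1. For $s\in(0,1]$, replace them by
$$(1-s)\pi_a^++s(1-t)\Pr(A=a,W=1),\qquad(1-s)\pi_a^-+s\,t\Pr(A=a,W=0).$$
The new $u$ and $v$ are weighted averages of the old values with $F$ and $T$, so Lemma C.1 still applies. Now $0<u<v<1$. Moreover, Eq. (4) holds strictly, because $(\hat R-t)_+<(1-t)\hat R$. The objective is continuous in $s$ and equals $\underline\beta$ at $s=1$. Hence for some $s$,
$$\beta=\frac{(y-u)(v-y)}{\kappa}=\frac{v-u}{m-\ell}.$$

Let $\nu^-$ be the law on $\{0,t-\eta\}$ with mean $\ell$, and let $\nu^+$ be the law on $\{t,1\}$ with mean $m$. Set $\mu_c=(1-\tau)\nu^-+\tau\nu^+$. Let $d_c$ equal $u$ below $t$ and $v$ from $t$ onward. For small $\eta>0$, the inequalities of Lemma A.1 hold strictly at $t-\eta$ and $t$. So these choices reproduce group $c$'s data.

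Give the other group the law $(1-\tau')\nu^-+\tau'\nu^+$, where $\tau'=(x_{1-c}-\ell)/(m-\ell)$, and the constant curve $y_{1-c}$. Since $\ell\le g_c<x_{1-c}<h_c\le m$, we have $\tau'\in(0,1)$. The model is monotone and ordered, and
$$\int d_c\,d\mu_{1-c}-y_c=(v-u)(\tau'-\tau)=\beta(x_{1-c}-x_c).$$

For the last claim, replace the constant curve by the two levels
$$y_{1-c}-\frac{\kappa_{1-c}}{m-x_{1-c}}\qquad\text{and}\qquad y_{1-c}+\frac{\kappa_{1-c}}{x_{1-c}-\ell}.$$
These reproduce the other group's table. If its data are close enough to group $c$'s, the levels are close to $u$ and $v$, and the finitely many strict inequalities persist. Lemma A.1 then applies to both groups. ∎

## Appendix D. Proof of Theorem 3

*The bounds.* Assume $y_1>\rho$. If $\lambda$ is non-increasing, Chebyshev's inequality gives $\int d_0\,d\mu_1\le y_0$ and $\int d_1\,d\mu_0\ge y_1$. Both $\theta_0$ and $\theta_1$ are then at least $y_1-y_0\ge y_1-\rho$, which suffices.

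Suppose instead that $\lambda$ is non-decreasing. Let $\psi$ be the threshold rule, randomized at the threshold, with $\int\psi\,d\mu_0=y_0$. By the Neyman–Pearson lemma,
$$\int f\chi\,d\mu_0\le\int f\psi\,d\mu_0\tag{7}$$
whenever $f\ge0$ is non-decreasing, $0\le\chi\le1$, and $\int\chi\,d\mu_0\le y_0$. Put $\Lambda=\int\psi\,d\mu_1$. Then
$$h_1\ \ge\ x_1\ \ge\ \int r\lambda\psi\,d\mu_0\ \ge\ \frac{\Lambda}{y_0}\int r\psi\,d\mu_0\ \ge\ \Lambda h_0 .$$
The first step uses monotonicity of $d_1$. The third is Chebyshev's inequality under $\psi\,d\mu_0/y_0$, and the fourth is Eq. (7) with $\chi=d_0$. Hence $\Lambda\le\rho$.

Eq. (7) with $f=\lambda$ and $\chi=d_0$ gives $\int d_0\,d\mu_1\le\rho$, so $\theta_1\ge y_1-\rho$.

Next let $S=\int d_1\,d\mu_0$. If $S\le y_0$, then Eq. (7) with $\chi=d_1$ gives $y_1\le\rho$, a contradiction. So we may take $\chi=(y_0/S)d_1$, which gives $y_0y_1/S\le\rho$. Thus $\theta_0=S-y_0\ge(y_0/\rho)(y_1-\rho)$.

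*Sharpness.* We give three monotone, ordered models. Each matches the search and hit rates and puts all risk near 0 or at 1. By Lemma A.1, each reproduces the observed law once $\eta>0$ is small. Let $\nu_h$ be the law on $\{2\eta,1\}$ with mean $h$.

(a) Take $\mu_c=\mathrm{Bern}(h_c)$ and $d_c\equiv y_c$. Then $\theta_0=\theta_1=y_1-y_0$.

(b) If $y_0<h_1/h_0<1$, put $\tau=y_0(h_0-\eta)/(h_1-\eta)\in(y_0,1)$, and take
$$\begin{aligned}\mu_0&=(1-\tau)\delta_0+(\tau-y_0)\delta_\eta+y_0\nu_{h_0},&d_0&=\mathbf 1(r>\eta),\\ \mu_1&=\eta\,\delta_0+(1-\eta)\,\mu_0(\,\cdot\mid r>0),&d_1&=\tfrac{y_1}{1-\eta}\mathbf 1(r>0).\end{aligned}$$
The choice of $\tau$ makes group 1's hit rate equal to $h_1$. As $\eta\to0$,
$$\theta_1=y_1-\frac{(1-\eta)y_0}{\tau}\to y_1-\rho,\qquad\theta_0=\frac{\tau y_1}{1-\eta}-y_0\to\frac{y_0}{\rho}(y_1-\rho).$$

(c) If $h_1\ge h_0$, take $\mu_0=(1-y_0)\delta_0+y_0\nu_{h_0}$ and $\mu_1=\eta\delta_0+(1-\eta)\nu_{h_1}$, with the curves in (b). Then $\theta_1\to y_1-1$ and $\theta_0\to y_0(y_1-1)$, both negative.

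If $y_1>\rho$, model (a) attains both bounds when $\rho=y_0$, and model (b) approaches both simultaneously otherwise. If $y_1\le\rho$, then either $y_1\le y_0$, and (a) gives $\theta\le0$, or $y_0<y_1\le h_1/h_0$, and (b) or (c) gives $\inf\theta\le0$. ∎
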